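# The Communication Load of Asynchronous Distributed Convex Feasibility: Tight Bounds on Message Length

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how long messages must be for at most $n$ processors to agree eventually on a point in the intersection of their convex sets. The sets lie in a ball of radius $R$ in $\mathbb R^d$, and their intersection contains a ball of radius $r$. Processors have no clock and are not told who sent a message. The communication graph is directed and time-varying, and is only required to be jointly strongly connected infinitely often. Protocols may use unlimited memory and may fail with probability $\delta\le 1/2$, with the graph sequence allowed to depend on their random bits. For $d\ge2$, $n\ge4$ and $R/r\ge32$, the optimal message length is $\Theta(\min\{d\log(R/r),\log(n/\delta)\})$ bits. If the length may not depend on $n$, the optimum is $d\log_2(R/r)+O(d)$, even with unique identifiers. If no failure is allowed, four anonymous processors already need $(d-1)\log_2(R/r)-O(d)$ bits. A deterministic algorithm attains the leading term $d\log_2(R/r)$ and converges in $O(d\log(R/r))$ floods of the network. The algorithms extend to uncertain constraints by sampling.

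## I. INTRODUCTION

Some distributed methods for convex problems need almost nothing from the network. Constraints consensus [11] and cutting-plane consensus [4] run over directed, time-varying graphs, and their messages contain about $d$ constraints in $d$ variables. Chamanbaz, Notarstefano and Bouffanais [5] treat uncertain constraints with messages that describe one ellipsoid, that is, $d(d+3)/2$ real numbers. Each node keeps the smallest ellipsoid it hears of, and makes $O(d^2\log(R/r))$ local updates. They single out two advantages of this method: it is completely asynchronous, and it halves the communication load. It is natural to ask how small the load of a completely asynchronous method can be.

Bounds on the communication complexity of convex problems [3], [8], [13], [15] do not answer this question. They count the total number of bits sent over reliable links, where a long message can always be split into short ones. In the model of [5], a sender does not know who heard it, and a receiver does not know whether two fragments have the same origin. It is not clear that messages can be split at all.

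The closest lower bounds we know concern data transmission. Wang and Zuck [16] bound what a finite alphabet can convey over a channel that may reorder and duplicate messages without limit. Adler and Fich [1] bound header lengths when the intermediate nodes are memoryless. In our setting links store nothing, and every node has unlimited memory and runs a program chosen by the designer.

In this paper we determine the optimal load up to a constant factor, for eventual agreement in the clock-free model of Section II. There are two regimes.

- If anonymous processors must never fail, or if the length may not depend on the network size, a message must be about as long as the description of *one point*. This length suffices, and our algorithm uses $O(d\log(R/r))$ successive cuts.
- If a bound $n$ on the size is known and a failure probability $\delta$ is allowed, $O(\log(n/\delta))$ bits suffice in every dimension. This order is optimal until it reaches the length of a point.

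The algorithms combine known ingredients: selection of the best message [5], the center-of-gravity method [9], [10], quantized cuts [13], and cyclic sequence numbers [12]. The first lower bound joins an indistinguishability argument, in the tradition of [2], to a family of thin tubes. The second rests on our main technical result, Lemma 2: in *any* network of deterministic automata with $K$ message symbols, all but $22K^9$ nodes can be made to hear a single symbol forever, although the network is connected infinitely often. Its proof keeps some nodes as permanent sources of a message, as in copycat arguments for broadcast networks [6], [7]. Those arguments clone identical processes, whereas our automata may all be different.

Section II defines the model and Section III gives the algorithms. Section IV proves the main theorem, and Section V proves Lemma 2. Section VI treats uncertain constraints, and Section VII concludes.

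## II. PROBLEM FORMULATION AND PRELIMINARIES

Let $\mathcal B(x,\rho)$ be the closed Euclidean ball with center $x$ and radius $\rho$. A network has at least two processors, and processor $i$ knows a closed convex set $\Theta_i\subseteq\mathcal B(0,R)\subset\mathbb R^d$. The task is to agree on a point of $\Theta=\bigcap_i\Theta_i$.

*Assumption 1 (Strict feasibility):* The set $\Theta$ contains a ball $\mathcal B(\theta^*,r)$. The numbers $d,R,r$ are known, with $d\ge2$ and $\kappa\doteq R/r\ge32$.

We write
$$N\doteq d\log_2\kappa .$$

A *schedule* is a sequence of directed edge sets $\mathcal E(t)$, $t\in\mathbb N$, without loops.

*Assumption 2 (Recurrent connectivity):* For every $t$, the graph with edge set $\bigcup_{\tau\ge t}\mathcal E(\tau)$ is strongly connected.

Such schedules are called *recurrent*. A *flood* is a time interval in which every processor is joined to every other by a path whose edges occur at increasing times. A recurrent schedule splits into infinitely many floods. If every $L$ consecutive graphs have a strongly connected union, as assumed in [5], then any $(n-1)L$ consecutive rounds form a flood in a network of $n$ processors.

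A *protocol* is a program common to all processors.

- The initial state of processor $i$ depends on $\Theta_i$ and on a private random tape. Tapes are independent and identically distributed.
- The state determines an output and a *displayed message*. Messages belong to an alphabet of $K\le2^B$ symbols, and we call $B$ the *load*.
- At time $t$, a processor with in-neighbors reads the multiset of their displayed messages and updates its state. A processor without in-neighbors keeps its state.

Memory and local computation are unrestricted. An execution *succeeds* if, from some time on, all outputs equal one fixed point of $\Theta$. The protocol has *error* $\delta$ if, for every input satisfying Assumption 1, there is a set of tapes of probability at least $1-\delta$ on which it succeeds under every recurrent schedule.

Let $B^*(n,\delta)$ be the least positive integer load of a protocol with error $\delta$ on all networks of at most $n$ processors. Let $B^*(\infty,\delta)$ be the least load of one protocol that works for all sizes.

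*Remark 1 (Scope of the model):* The algorithm of [5], without its stopping rule and with a fixed rule for ties, reaches consensus under every recurrent schedule, whatever samples are drawn.

Our lower bounds also cover protocols designed only for uniformly connected schedules, provided that the number of floods they need is bounded independently of $L$. Indeed, every finite prefix of a recurrent schedule has a uniformly connected continuation, so such a protocol succeeds under every recurrent schedule.

The bounds do not cover protocols that rely on a clock, on sender labels supplied by the links, or on a schedule independent of the tapes.

Our algorithms order messages totally, and each processor displays a message at least as large as any it has displayed or read. They therefore have the following property.

**(F)** At the end of a flood, every displayed message is at least as large as the largest one at its start.

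We also need finite sets of candidate points and cuts.

*Lemma 1 (Rounded cuts):* There are a set $Z\subset\mathcal B(0,R)$ with $|Z|\le(9\kappa)^d$ and a family $\mathcal H$ of at most $(66\kappa)^d$ closed half-spaces with the following properties. Every $x\in\mathcal B(0,R)$ is within $r/4$ of a point $z(x)\in Z$. If $z\in Z\setminus\Theta_i$, processor $i$ can select $\mathrm{Cut}_i(z)\in\mathcal H$ that contains $\mathcal B(\theta^*,r/4)$ and is disjoint from $\mathcal B(z,r/4)$.

*Proof:* Let $Z$ be a maximal $r/4$-separated subset of $\mathcal B(0,R)$, and let $G$ be a maximal $1/(16\kappa)$-separated subset of the unit sphere. Volume comparison gives $|Z|\le(1+8\kappa)^d$ and $|G|\le2d(1+32\kappa)^{d-1}$. Let $\mathcal H$ consist of the sets $\{\theta:\hat g^T\theta\le\beta\}$, where $\hat g\in G$ and $\beta\in[-2R,2R]$ is a multiple of $r/4$. Then $|\mathcal H|\le(16\kappa+1)|G|\le(66\kappa)^d$.

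If $z\notin\Theta_i$, take a unit vector $g$ with $g^T(\theta-z)\le0$ on $\Theta_i$. Then $g^T(\theta^*-z)\le-r$. The nearest $\hat g\in G$ satisfies $\hat g^T(\theta^*-z)\le-7r/8$. Any multiple $\beta$ of $r/4$ in $[\hat g^Tz-5r/8,\ \hat g^Tz-3r/8]$ has the required properties. ∎

Grünbaum's theorem [9] states that a half-space missing the centroid $c(\Pi)$ of a convex body $\Pi$ contains at most a fraction $1-1/e$ of its volume. Start from $\Pi=\mathcal B(0,R)$, and intersect repeatedly with half-spaces that miss the current centroid and contain $\mathcal B(\theta^*,r/4)$. The number of such cuts is then at most
$$\bar k\doteq\lfloor3d\ln(4\kappa)\rfloor. \tag{1}$$

## III. DISTRIBUTED METHODS WITH SHORT MESSAGES

In the first method, the localization set never leaves the processor that built it. A message is either a *proposal* $(2k,z)$ with $z\in Z$, or an *objection* $(2k+1,H)$ with $H\in\mathcal H$. The first entry is the *level*. Messages are ordered by level, and ties are broken by fixed orders on $Z$ and $\mathcal H$.

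---

**Algorithm 1** Proposal–Objection Algorithm

**Input:** $\Theta_i$

**Output:** the point in the last proposal displayed

**Initialization:** Set $\Pi_i=\mathcal B(0,R)$, $k_i=0$, $m_i=(0,z(0))$, and perform (ii)

**Evolution:**

(i) **Communication:** Replace $m_i$ by the largest of $m_i$ and the messages read.

(ii) **Local update:** Apply the following rules until neither applies, then display $m_i$.

- If $m_i=(2k,z)$ and $z\notin\Theta_i$, set $m_i=(2k+1,\mathrm{Cut}_i(z))$.
- If $m_i=(2k+1,H)$, $k_i=k$ and $c(\Pi_i)\notin H$, set $\Pi_i=\Pi_i\cap H$ and $k_i=k+1$, and then set $m_i=(2k+2,z(c(\Pi_i)))$.

---

An objection does not name the proposal it answers, because its half-space is valid for every processor. Thus a message carries a point or a cut, and never both.

The second method breaks symmetry at random and then transmits data one bit at a time. A message $(\lambda,h,s,j,x)$ contains a leader's identifier $\lambda$, a stage $h$, a sequence number $s$, an identifier $j$, and a data bit $x$. The order is lexicographic. We first describe the method with an unbounded $s$. The analysis shows that $s\bmod 4n$ is enough.

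---

**Algorithm 2** Enrollment and Polling Algorithm

**Input:** $\Theta_i$, a bound $n$ on the network size, and $\delta>0$

**Output:** the last candidate completely received or, at a leader, completely sent

**Initialization:** Draw $\iota$ uniformly from $\{1,\dots,\lceil n^2/\delta\rceil\}$, start an empty list, and display $(\iota,0,0,\iota,0)$

**Evolution:**

(i) **Communication:** Adopt the largest message $(\lambda,h,s,j,x)$ among the current one and those read.

(ii) **Local update:** Apply the matching rule, if there is one.

- If $h=4k$, $\iota\ne\lambda$, and the processor is not enrolled with $\lambda$, display $(\lambda,4k+1,0,\iota,0)$.
- If $h=4k+1$ and $\iota=\lambda$, add $j$ to the list and display $(\lambda,4k+2,0,j,0)$.
- If $h=4k+2$ and $\iota=j$, become enrolled with $\lambda$ and display $(\lambda,4k+3,0,j,0)$.
- If $h=4k+3$ and $\iota=\lambda$, start a new session and display its first poll, with stage $4k+4$ and $s=0$.
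- If $h=4k>0$, $s$ is even and $\iota=j$, display the reply, with sequence number $s+1$.
- If $h=4k>0$, $s$ is odd and $\iota=\lambda$, display the next poll, with sequence number $s+1$, unless the session is over.

---

In a *session*, the leader polls the processors on its list in cyclic order. The field $j$ names the processor being polled, and each poll and each reply carries one data bit. The leader starts from $\Pi=\mathcal B(0,R)$ and repeats the following steps.

1. It sends $z=z(c(\Pi))$ to every listed processor, bit by bit.
2. It collects from each, bit by bit, an acceptance or $\mathrm{Cut}_i(z)$. It also tests $z$ against its own set.
3. If there is a cut, it intersects $\Pi$ with one such cut. Otherwise the session is over.

Fixed-length encodings are used. A processor resets its bit count whenever $(\lambda,h)$ changes.

## IV. ANALYSIS OF THE COMMUNICATION LOAD

*Theorem 1 (Optimal communication load):* Let Assumptions 1 and 2 hold, and let $n\ge4$ and $0\le\delta\le1/2$, with $1/0=\infty$.

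(i) Algorithm 1 is deterministic and succeeds on networks of every size within $4\bar k+4=O(N)$ floods. Its load is
$$\lceil d\log_2(66\kappa)+\log_2(2\bar k+2)\rceil=N+O(d+\log\log\kappa).$$

(ii) For $\delta>0$, Algorithm 2 has error $\delta$ on networks of at most $n$ processors. It can be run with load $O(\log(n/\delta))$, and it converges within $O(nN^2)$ floods whenever the identifiers are distinct.

(iii) Every protocol with error $\delta$ on networks of at most four processors has
$$K\ge\tfrac1{32}\min\{(\kappa/16)^{d-1},\ 1/\delta\}.$$

(iv) Every protocol with error $\delta$ on networks of $n$ processors has
$$K\ge\min\{(1-\delta)(\kappa/4)^d,\ (n/50)^{1/9}\}.$$
This holds even if the processors know $n$ and are given unique identifiers.

(v) There are absolute constants $c_1,c_2>0$ such that
$$c_1\min\{N,\log_2(n/\delta)\}\le B^*(n,\delta)\le c_2\min\{N,\log_2(n/\delta)\}. \tag{2}$$
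Moreover,
$$N-2d-1\le B^*(\infty,\delta)\le N+4d, \tag{3}$$
$$(1-1/d)N-4d-1\le B^*(n,0)\le N+4d. \tag{4}$$

The lower bounds use schedules with one edge at a time. We write $i\to j$ for a *step* in which $j$ reads the message of $i$. Once inputs and tapes are fixed, each processor is a deterministic automaton, possibly with infinitely many states. The following lemma is proved in Section V.

*Lemma 2 (Starvation):* Consider finitely many deterministic automata, at least two and possibly all different, whose messages lie in an alphabet of size $K$. There are a recurrent schedule of steps and a symbol $m^*$ such that all but at most $22K^9$ of the automata never read any symbol other than $m^*$.

*Proof of Theorem 1:*

**Proof of the first statement**

Every half-space in circulation contains $\mathcal B(\theta^*,r/4)$. By (1), $k_i\le\bar k$ at all times. Levels therefore lie in $\{0,\dots,2\bar k+1\}$, which gives the load.

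Suppose the largest level stays equal to $\ell$ during two consecutive floods. By (F), all processors have level $\ell$ after the first. Each local rule raises the level, so no new message is created during the second. At its end all processors display the same message.

Suppose this message is an objection $(2k+1,H)$. It was created in answer to a proposal $(2k,z)$, made by some processor $j$ when $k_j=k$. Since level $2k+2$ has not been reached, $k_j$ and $\Pi_j$ have not changed since then. By Lemma 1, $c(\Pi_j)\in\mathcal B(z,r/4)$ lies outside $H$. Processor $j$ would thus have applied the second rule, a contradiction.

The common message is therefore a proposal to which nobody objects. Its point lies in $\Theta$, and no state changes again. The largest level can increase at most $2\bar k+1$ times, so this happens within $2\bar k+2$ pairs of floods.

**Proof of the second statement**

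The identifiers are distinct with probability at least $1-\delta$. Assume that they are, and first keep $s$ unbounded.

Fix any leader $\lambda$. When it begins stage $4k$, its list has $k$ entries. All of them are enrolled, since the leader waited for each confirmation. A processor that applies at stage $4k+1$ is still not enrolled after stage $4k$ has begun, so it is not on the list. Hence the entries are distinct, $k\le n-1$, and $h<4n$.

Messages of this leader at stage $4k$ are displayed only by the leader and these $k$ processors. Any other processor either replaces such a message at once or already holds a larger one.

Let $s_{\max}$ be the largest sequence number created so far in this stage. The leader has reached at least $s_{\max}-1$. Polls are cyclic, and each is answered before the next is issued. Each listed processor that displays a message of this stage thus has sequence number at least $s_{\max}-2k$. So two messages displayed at the same time with the same $(\lambda,h)$ have sequence numbers less than $2n$ apart.

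Only messages displayed at the same time are ever compared. The residues modulo $4n$ determine both their order and the parity of $s$, so transmitting residues gives the same execution. The load is at most
$$2\lceil\log_2\lceil n^2/\delta\rceil\rceil+2\lceil\log_2 4n\rceil+1. \tag{5}$$

Now let $\lambda$ be the largest identifier. If its largest stage does not increase during a flood, then by (F) all processors end the flood at that stage. By the first four rules, this is possible only at a stage $4k$ in which every other processor is enrolled. This final stage is therefore reached within $4n$ floods.

In the final stage, (F) and the last two rules show that each flood increases $s_{\max}$ until the session is over. The session examines at most $\bar k+1$ candidates and uses $O(nN)$ polls for each. Its last candidate has been received and accepted by every processor.

**Proof of the third statement**

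Let $\Lambda$ be a maximal subset of the ball of radius $R/2$ in $\mathbb R^{d-1}$ with pairwise distances greater than $8r$. Then $|\Lambda|\ge(\kappa/16)^{d-1}$. For $u,v\in\Lambda$, let the *tube* $X_{uv}\subset\mathcal B(0,R)$ be the set of points within distance $r$ of the segment from $(u,-R/2)$ to $(v,R/2)$.

Since $\|v-u\|\le R$, every $(x,y)\in X_{uv}$ satisfies
$$\|x-u-(\tfrac12+y/R)(v-u)\|\le2r.$$
Consequently, for $v\ne v'$, the tubes $X_{uv}$ and $X_{uv'}$ have no common point with $y\ge0$. They do share the ball of radius $r$ around $(u,-R/2)$. The symmetric statements hold for tubes with a common upper endpoint.

Give the set $X_{uv}$ to both processors of a two-processor network, with tapes $\omega$, and alternate the steps $1\to2$ and $2\to1$. Let $\chi(u,v,\omega)$ be the first symbol of the alphabet that is sent infinitely often in the steps $1\to2$. Call $(u,v,\omega)$ *upper* if this execution succeeds with a limit point satisfying $y\ge0$, and *lower* if it succeeds with $y\le0$. For independent uniform $u,v$, one of these two events has probability at least $1/4$. By symmetry, assume it is the first.

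Draw $u,v,v',\omega,\omega'$ independently. Given $u$, let $p_{u,m}$ be the probability that $(u,v,\omega)$ is upper and has $\chi=m$. By the Cauchy–Schwarz inequality, the probability that $(u,v,\omega)$ and $(u,v',\omega')$ are both upper and have the same $\chi$ is
$$\mathbb E_u\sum_m p_{u,m}^2\ \ge\ \frac1K\Big(\mathbb E_u\sum_m p_{u,m}\Big)^2\ \ge\ \frac1{16K}. \tag{6}$$

Suppose this event occurs, with common symbol $m$, and that $v\ne v'$. Give $X_{uv}$ and $\omega$ to processors 1 and 2, and give $X_{uv'}$ and $\omega'$ to processors 3 and 4. These inputs satisfy Assumption 1.

Run the first pair until just before a step $1\to2$ that would send $m$. Run the second pair until just before a step $3\to4$ that would send $m$. Replace these two steps by $3\to2$ and $1\to4$, and repeat forever. Each edge of the cycle $1\to4\to3\to2\to1$ occurs infinitely often, so the schedule is recurrent.

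Every processor reads exactly what it read in its two-processor execution. The two pairs therefore converge to points with $y\ge0$ in $X_{uv}$ and $X_{uv'}$, respectively. These points differ, so the execution fails. Together with (6), this gives
$$\frac1{16K}\le\delta+\frac1{|\Lambda|},$$
and the claim follows.

**Proof of the fourth statement**

Assume $n\ge50K^9$, since otherwise there is nothing to prove. The ball $\mathcal B(0,R)$ contains a family $\mathcal X$ of at least $(\kappa/4)^d$ disjoint balls of radius $r$. Give a ball $X\in\mathcal X$ to processor 1, and give $\mathcal B(0,R)$ to all the others. Fix the tapes. The automata $2,\dots,n$ do not depend on $X$.

Consider a symbol $m$. If a strict majority of these automata converge to one common output when they read $m,m,m,\dots$, call that output $\theta_m$. This defines at most $K$ points, none of which depends on $X$.

Suppose the protocol succeeds for $X$ under every recurrent schedule. In the schedule of Lemma 2, at least $n-1-22K^9>(n-1)/2$ of the automata $2,\dots,n$ read exactly the sequence $m^*,m^*,\dots$. Hence $\theta_{m^*}$ is defined and lies in $X$.

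For each choice of tapes, at most $K$ members of $\mathcal X$ can therefore have this property. Averaging over the tapes gives $(1-\delta)|\mathcal X|\le K$. The argument did not use that the processors run the same program.

**Proof of the fifth statement**

Order $Z$, and let processor $i$ display and output the first point of $Z\cap\Theta_i$ that does not precede any point it has read. No processor passes the first point of $Z\cap\Theta$, which exists by Lemma 1. The messages thus become constant, and by (F) they become equal. This slow protocol has load $\lceil\log_2|Z|\rceil\le N+4d$, which gives the upper bounds in (3) and (4). With (ii), it also gives the upper bound in (2).

Letting $n\to\infty$ in (iv) gives the lower bound in (3). Taking $\delta=0$ in (iii) gives the lower bound in (4).

Finally, $(d-1)\log_2(\kappa/16)\ge N/10$ and $d\log_2(\kappa/4)\ge3N/5$. Statements (iii) and (iv) therefore give
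$$B^*+5\ge\min\{N/10,\ \log_2(1/\delta)\},\qquad B^*+1\ge\min\{3N/5,\ \tfrac19\log_2n\}.$$
Adding these inequalities and using $B^*\ge1$ gives the lower bound in (2). ∎

*Remark 2 (Finite memory):* If the processors are deterministic and have finitely many states for each input, the schedule built for (iii) is eventually periodic. For such protocols the lower bound in (4) already holds under the uniform connectivity assumed in [5], with $L$ unknown.

## V. PROOF OF THE STARVATION LEMMA

We arrange that almost every automaton keeps reading one symbol and returning one symbol. The few remaining automata run freely. The difficulty is that all automata, including those used to prepare this arrangement, must keep hearing from one another.

Assume there are more than $22K^9$ automata, since otherwise any recurrent schedule will do. Put $T=5K^5$.

**Parking.** An *arc* is a pair of symbols $(a,b)$, with *tail* $a$ and *head* $b$. An automaton is *parked* on $(a,b)$ if it displays $b$ and would display $b$ infinitely often on reading $a,a,a,\dots$.

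The alphabet is finite, so from any state, reading $a$ a suitable positive number of times parks an automaton on some arc with tail $a$. For the initial state of automaton $i$, fix one such arc and call it $(a,g_i(a))$.

An automaton parked on $(a,b)$ can be *refreshed* by any other automaton that displays $a$. This means that it reads $a$ a positive number of times and ends parked on $(a,b)$ again.

**Pruning.** Suppose that each automaton in some set holds a collection of arcs, and let $q$ be a threshold. As long as some arc has at least one holder but fewer than $q$, delete all its holders. At most $K^2q$ automata are deleted. Every arc held by a survivor is then held by at least $q$ survivors.

Set one automaton aside. Prune the others with threshold $3K^2T$, where $i$ holds the arcs $(a,g_i(a))$ for all $a$. Call the set of survivors $P$. At most $1+15K^9$ automata lie outside $P$, so $P$ is nonempty.

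**Histories.** A *history* is a set $A$ of automata together with a finite schedule of steps among them. Let $D_0,\dots,D_t$ be the sets of symbols displayed by members of $A$ at its successive moments. A word is *available* if it has the form $w_0w_1\cdots w_t$, where each $w_j$ is a possibly empty word over $D_j$.

An automaton outside $A$ can be made to read any available word by inserting steps into the history. This changes no other state, because a sender does not notice being read. Available words remain available if that automaton is then added to $A$, or if steps are appended.

We say that $i\in P$ *realizes* an arc if some available word takes the initial state of $i$ to a state parked on that arc. This definition applies whether or not $i\in A$.

**Step 1: Saturation.** Start with $A$ equal to the complement of $P$ and with the empty schedule. We extend this history in phases.

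At the start of a phase, prune $P\setminus A$ afresh with threshold $T$, where each automaton holds the arcs it realizes. Let $C$ be the set of survivors, let $\Gamma$ be the set of arcs they realize, and let $V_0$ be the set of heads of arcs in $\Gamma$.

A *trial* is a hypothetical finite continuation of the history in which members of $A$ read symbols of $V_0$ from an outside source. When defining available words for a trial, we count all of $V_0$ as displayed at every moment of the continuation, including its start. A trial is *productive* if, with these words, at least $T/2$ members of $C$ realize an arc outside $\Gamma$.

If a productive trial exists, choose distinct members of $C$, one for each symbol of $V_0$, and insert steps that make them display those symbols. This is possible because $T\ge K$. Add them to $A$, use them as sources to carry out the trial, and begin a new phase.

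We claim that at most $5K^6$ phases are productive. At the start of each of the first $5K^6+1$ phases,
$$|A\cap P|\le5K^7=K^2T,\qquad\text{and hence}\qquad|P\setminus C|\le2K^2T. \tag{7}$$
In a productive phase, some arc outside $\Gamma$ gains at least $T/(2K^2)$ realizers in $P$. Before that phase it had none in $C$, and so at most $2K^2T$ in $P$. Realizers are never lost, so each arc can play this role at most $4K^4+1\le5K^4$ times. There are $K^2$ arcs, which proves the claim.

We thus reach a phase in which (7) holds and no trial is productive. Fix its $A$, $C$, $\Gamma$ and $V_0$. They have the following property.

**(G)** If $a\in V_0$, or if a member of $A$ displays $a$ during some trial, then $(a,g_i(a))\in\Gamma$ for every $i\in P$.

Indeed, at least $3K^2T$ members $j$ of $P$ have $g_j(a)=g_i(a)$. By (7), at least $T$ of them lie in $C$. They all realize this arc in the trial in question, which is not productive. So the arc lies in $\Gamma$.

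Since $A$ is nonempty, (G) applied to the empty trial shows that $V_0\ne\emptyset$.

**Step 2: A minimal closed set of symbols.** Let $\sigma$ be the vector of states of $A$ at the end of a trial, and let $\emptyset\ne V\subseteq V_0$. Define $W(\sigma,V)$ to be the union of $V$ with the set of symbols that some member of $A$ can display after reading a nonempty word over $V$, starting from $\sigma$.

Call $(\sigma,V)$ *closed* if every arc of $\Gamma$ with tail in $W(\sigma,V)$ has its head in $V$. Pairs with $V=V_0$ are closed. Choose a closed pair that minimizes $|V|+|W(\sigma,V)|$, and write $W=W(\sigma,V)$.

Suppose $\sigma'$ is reached from $\sigma$ by reading symbols of $V$, and let $\emptyset\ne V'\subseteq V$. Then $W(\sigma',V')\subseteq W$, so minimality gives
$$(\sigma',V')\text{ closed}\quad\Longrightarrow\quad V'=V\ \text{ and }\ W(\sigma',V')=W. \tag{8}$$

Let $\Gamma_W$ be the set of arcs of $\Gamma$ with tail in $W$. By (G), every symbol of $W$ is the tail of such an arc. The heads of these arcs form a nonempty set $V'\subseteq V$ for which $(\sigma,V')$ is closed. By (8), the set of heads of $\Gamma_W$ is exactly $V$.

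**Step 3: Construction of the initial segment.** Fix a trial ending in $\sigma$. Call a member of $C$ *regular* if it realizes no arc outside $\Gamma$ in this trial. Fewer than $T/2$ members are not regular. Hence each arc of $\Gamma$ is realized, already in the history, by more than $T/2\ge K^2$ regular members.

Choose distinct regular members, one for each arc of $\Gamma$, and call them *relays*. Insert steps into the history that park each relay on its arc. The relays now display all of $V_0$, so we can use them to carry out the trial and bring $A$ to $\sigma$.

Fix $m^*\in V$. By Step 2, it is displayed by a relay parked on an arc of $\Gamma_W$. Use this relay as the sender in the following steps.

- Each relay whose arc is not in $\Gamma_W$ reads $m^*$ until it is parked on an arc with tail $m^*$. Its whole input is a word available in the trial. Since it is regular, its new arc lies in $\Gamma$, and hence in $\Gamma_W$.
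- Each $i\in P\setminus A$ that is not a relay has read nothing so far. It reads $m^*$ until it is parked on $(m^*,g_i(m^*))$. This arc lies in $\Gamma_W$ by (G).
- Each member of $A$ reads $m^*$ once.

The network now satisfies two conditions.

(a) Every member of $A$ has read a nonempty word over $V$ since $\sigma$.

(b) Every other automaton is parked on an arc of $\Gamma_W$, and every arc of $\Gamma_W$ is occupied.

From now on, "parked automata" means the automata outside $A$.

**Step 4: Recurrent connectivity.** Suppose (a) and (b) hold, and let $i$ be any automaton. We give a finite schedule that creates a time-respecting path from $i$ to every automaton and preserves (a) and (b). Call an automaton *informed* once such a path has reached it, starting with $i$ itself.

If $i\in A$, its message lies in $W$ by (a). It is therefore the tail of an occupied arc, and we let $i$ refresh an automaton parked there. In either case, some parked automaton is now informed.

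Perform either of the following operations for as long as one is possible.

1. An informed parked automaton refreshes an uninformed parked automaton.
2. A member of $A$ reads a nonempty word from informed parked automata, and then refreshes an uninformed parked automaton.

Both operations preserve (a) and (b). Each informs a new parked automaton, so the process stops. Let $\sigma'$ be the resulting states of $A$, and let $V'\subseteq V$ be the set of messages of the informed parked automata.

Since neither operation is possible, every parked automaton whose arc has its tail in $W(\sigma',V')$ is informed. By (b), every arc of $\Gamma$ with such a tail is occupied, so its head lies in $V'$. Thus $(\sigma',V')$ is closed. By (8), $W(\sigma',V')=W$, and so all parked automata are informed. Finally, let each member of $A$ read one symbol from a parked automaton.

Repeat this construction forever, with $i$ running cyclically through all automata. The resulting schedule is recurrent. Members of $P\setminus A$ other than relays read only $m^*$. The number of remaining automata is at most
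$$(1+15K^9)+5K^7+K^2\le22K^9.\qquad∎$$

## VI. APPLICATION: UNCERTAIN CONSTRAINTS AND SENSOR LOCALIZATION

In the setting of [5], processor $i$ has a constraint $f_i(\theta,q)\le0$, where $q\in\mathbb Q$ has distribution $\mathbb P$. Assume that this constraint defines a closed convex set for each $q$. Assume also that some ball of radius $r$ in $\mathcal B(0,R)$ satisfies all constraints for all $q$.

*Corollary 1 (Probabilistic robustness):* Given $\varepsilon_i,\beta_i\in(0,1)$, let processor $i$ draw, once,
$$M_i\ge\frac{d\ln(9\kappa)+\ln(1/\beta_i)}{\varepsilon_i}$$
independent samples. Let $\Theta_i$ be the part of $\mathcal B(0,R)$ that satisfies its sampled constraints. Under Assumption 2, Algorithm 1 reaches consensus on a point $\theta_{\rm sol}$ within $4\bar k+4$ floods. With probability at least $1-\sum_i\beta_i$ over the samples,
$$\mathbb P\{q:f_i(\theta_{\rm sol},q)>0\text{ for some }i\}\le\sum_i\varepsilon_i .$$
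Algorithm 2 reaches consensus on such a point with probability at least $1-\delta-\sum_i\beta_i$.

*Proof:* Assumption 1 holds for every sample, and both algorithms output points of $Z$. A fixed point whose violation probability at processor $i$ exceeds $\varepsilon_i$ lies in $\Theta_i$ with probability at most $e^{-\varepsilon_iM_i}\le\beta_i/|Z|$. Take a union bound over $Z$ and over the processors. Outside this event, the violation probability of $\theta_{\rm sol}$ at each processor $i$ is at most $\varepsilon_i$, and we sum over $i$. ∎

The localization example in [5] has $d=40$ and $n=10$, so an ellipsoid consists of 860 real numbers. For illustration, take $R/r=10^3$. The bounds above give the following loads.

| Method or bound | Bits per message |
|---|---|
| Ellipsoid, at 32 bits per number | 27,520 |
| Algorithm 1 | 652 |
| Lower bound (4), for $\delta=0$ | 228 |
| Algorithm 2 with $\delta=10^{-9}$, from (5) | 87 |

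The lower bound refers to protocols for arbitrary convex sets with these parameters. The shorter messages of Algorithm 2 come with a much larger bound on the convergence time.

## VII. CONCLUSION

For strictly feasible convex problems over clock-free, anonymous, recurrently connected networks, the optimal message length is $\Theta(\min\{d\log(R/r),\log(n/\delta)\})$ in the parameter range of Theorem 1. The matrix transmitted by the distributed ellipsoid method can be dropped, and the number of successive cuts falls by a factor of order $d$. The remaining vector cannot be split into substantially shorter messages without both a way to break symmetry and a length that grows with the network.

Two questions remain open. For fixed $n\ge4$ and $\delta=0$, the coefficient of $\log_2(R/r)$ lies between $d-1$ and $d$, and we have not determined it. We also do not know the optimal load of randomized protocols when the schedule is independent of their random bits.
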